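# Exact Benefits of Selection Diversity via Iterative Garrote Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel exclusive sparsity limits both the total number of selected features and the number taken from each group. Yang, Huang, Tran, Liu and Huang proved that iterative hard thresholding (IHT) converges linearly under these constraints when the groups are disjoint and the restricted condition number is below $4/3$. They also bounded its error up to constants.

We determine the benefit of the constraints exactly, in terms of the number $N$ of feasible supports. The results cover overlapping groups, and indeed every family of supports closed under taking subsets. 1) A new iteration converges linearly for any condition number and any overlap, with polynomial cost per step. 2) For Gaussian designs with $\log N$ large relative to the sparsity $s$, a version with feasible iterates reduces the squared error by the factor $2n^{-1}\log N$ per step over any fixed number of steps, up to a noise term. For $n\gg\log N$ it reaches squared error $(2+o(1))\sigma^2n^{-1}\log N$, while IHT loses at least a factor of two. 3) This constant is optimal for every such model: whenever $n\gg s$, the minimax squared error is $\sigma^2(N^{(2+o(1))/n}-1)$.

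## 1. Introduction

Many selection tasks call for a small set of features spread over several categories. A survey should cover many topics, and a list of recommendations should not repeat one kind of item. Yang et al. [22] model this preference by

$$\min_{w\in\mathbb R^p} f(w)\quad\text{s.t.}\quad \|w\|_0\le s,\qquad \|w_g\|_0\le t_g\quad(g\in\mathcal G).\tag{1}$$

They solve (1) by IHT. Their convergence theorem needs a restricted curvature ratio $\rho_-/\rho_+>3/4$, and their projection formula needs disjoint groups. For regression with $n$ samples and noise level $\sigma$, they obtain the squared error

$$O\Big(\frac{\sigma^2}{n}\min\Big\{s\log p,\ \log\big(\max_g|g|\big)\sum_g t_g\Big\}\Big).\tag{2}$$

An upper bound alone cannot measure a benefit. Section 5 gives one model where (2) suggests a gain that does not exist, and another where (2) misses an unbounded gain.

In this paper we replace (2) by an exact formula with a matching lower bound. We also replace hard thresholding by a projection onto the convex hull of all feasible truncations of the current vector. The resulting algorithm attains the optimal constant, and its relaxed form removes both restrictions above.

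**Notation and definition**

- $\mathcal F$ is the family of supports allowed in (1), and $\Omega$ is the set of feasible vectors. Apart from statements that mention groups, we use only that $\mathcal F$ is closed under subsets and contains all singletons.
- We lower $s$, if necessary, to the largest size of a set in $\mathcal F$. We put $N=|\mathcal F|$ and $L=\log N$, so that $s\log2\le L\le s\log(ep/s)$.
- $v_S$ equals $v$ on $S$ and zero elsewhere, $x\circ u$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or operator norm.
- $\mathrm P_\Omega(u)=u_{S'}$, where $S'\in\mathcal F$ maximizes $\|u_{S'}\|$.
- $\xi$ denotes a standard Gaussian vector.

## 2. Related Work

**Overall sparsity.** Jain et al. [12] handle any condition number by relaxing the sparsity level. Liu and Barber [15] and Axiotis and Sviridenko [3] make the relaxation linear in the condition number. The constant in the error $2\sigma^2n^{-1}s\log(p/s)$ was established in probability by Su and Candès [20] and in expectation by Guo et al. [11]. Ndaoud [17] attains it with a modified thresholding iteration. For smaller $n$, Verzelen [21] shows that the risk grows exponentially in $n^{-1}s\log(p/s)$, with unspecified constants in the exponent. Reeves et al. [18] locate the recovery threshold for binary signals. The phase transition and noise sensitivity of $L_1$ methods, and their link to minimax denoising, are studied in [8, 9].

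**Structured sparsity.** Upper bounds of order $s+\log N$ are standard in model-based compressed sensing [4] when an exact projection is available. Matching or nearly matching rates are known for particular structures [13] and under general structural constraints [1]. We know of no earlier result that gives the exact constant, or an efficient algorithm attaining it, for every support family.

Several of our tools have earlier sources. The thresholding operator is Breiman's nonnegative garrote [6], with his single budget replaced by a polytope. Barvinok and Samorodnitsky [5] showed that a maximum of random weights estimates $\log N$ for any set family; Lemma 10 is a sequential version of that phenomenon. The lower bound adapts the planting argument in the proof of the spread lemma by Mossel et al. [16]. We also use sprinkling from percolation theory, and the ball intersection argument behind the theorems of Jung and Kirszbraun.

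## 3. Algorithm

Let $\mathcal K$ be one of the two polytopes

$$\mathcal K_0=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\},\qquad \mathcal K_{\rm LP}=\Big\{x\in[0,1]^p:\sum_i x_i\le s,\ \sum_{i\in g}x_i\le t_g\ \forall g\Big\}.$$

They coincide for disjoint groups. For $\lambda\ge1$ put $\mathcal K^\lambda=\lambda\mathcal K\cap[0,1]^p$, and define the *garrote*

$$G_\lambda(u)=x\circ u,\qquad x\in\arg\min_{x\in\mathcal K^\lambda}\|u-x\circ u\|^2 .$$

The vector $G_\lambda(u)$ is unique, because it is a projection onto a convex set. With $u^k=w^k-\eta\nabla f(w^k)$, we study two updates:

$$\text{strict:}\quad w^{k+1}=\mathrm P_\Omega\big(G_1(u^k)\big)\quad\text{with }\mathcal K=\mathcal K_0,\tag{3}$$

$$\text{relaxed:}\quad w^{k+1}=G_\lambda(u^k).\tag{4}$$

Every strict iterate satisfies the constraints in (1). For disjoint groups, both updates reduce to sorting.

**Lemma 1.** *Let the groups partition the features, and set $x_i=0$ whenever $u_i=0$. The other garrote weights are*

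$$x_i=\big(1-\max(\mu,\mu_g)/u_i^2\big)_+\qquad(i\in g).$$

*Here $\mu_g\ge0$ is the least number with $\sum_{i\in g:\,u_i\ne0}(1-\mu_g/u_i^2)_+\le\lambda t_g$, and $\mu\ge0$ is then the least number with $\sum_ix_i\le\lambda s$.*

For overlapping groups, computing $\mathrm P_\Omega$ is NP-hard, since it includes the maximum weight independent set problem. Update (4) with $\mathcal K_{\rm LP}$ is still an explicit convex quadratic program. Whenever $\mathrm P_\Omega$ is available, it optimizes linear functions over $\mathcal K_0$, so (3) also takes polynomial time [10].

## 4. Main Results

The results are of two kinds, and all proofs are in the supplemental materials.

- (Convergence) The strict update converges whenever the theorem of [22] applies. The relaxed update converges for every condition number and every overlap pattern (Theorems 2 and 3).
- (Benefits of bilevel exclusive sparsity) The number $N$ determines the minimax error, including its constant. The strict update attains this error when $n\gg L\gg s$, and IHT does not (Theorems 4 and 5, Proposition 6).

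### 4.1. Convergence Rate

Fix a target $\bar w\in\Omega$ with support $S$. Define a norm by

$$\|v\|_\diamond^2=\|v_S\|^2+\max_{x\in\mathcal K^\lambda}\sum_{i\notin S}x_iv_i^2,$$

and let $\|\cdot\|_*$ be its dual. Then $\|v\|_\diamond\le\|v\|\le\|v\|_*$. Moreover, $\|v\|_*=\|v\|$ if $v$ is supported on $S\cup S'$ for some $S'\in\mathcal F$.

**Assumption 1.** (Target restricted contraction.) *There are $q,\tau\ge0$ such that every iterate $w$ satisfies*

$$\|w-\bar w-\eta(\nabla f(w)-\nabla f(\bar w))\|_\diamond\le q\|w-\bar w\|+\tau\|w-\bar w\|_* .$$

The second term is a tolerance in the style of [2].

**Theorem 2.** *Let Assumption 1 hold, and put $\Delta=\eta\|\nabla f(\bar w)\|_\diamond$. Let*

$$\alpha=\sqrt{2+\sqrt2}\,(q+\tau)\ \text{ for (3)},\qquad \alpha=q\sqrt{1+1/\lambda}+\sqrt3\,\tau\ \text{ for (4)}.$$

*If $\alpha<1$, then for every $k\ge0$,*

$$\|w^{k+1}-\bar w\|\le2\alpha^k\|u^0-\bar w\|_\diamond+\frac{2\Delta}{1-\alpha}.$$

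*In particular, $w^{k+1}$ selects every feature $j$ for which $|\bar w_j|$ exceeds the right side.*

For the strict update with feasible $w^0$, the assumptions of [22] give Assumption 1 with $\eta=1/\rho_+$, $\tau=0$ and $q^2=1-\rho_-/\rho_+$ (see [22, Lemma 5]). Thus $\rho_-/\rho_+>1/\sqrt2$ suffices. This small gain is incidental, and a better contraction constant is known for plain hard thresholding [19].

For the relaxed update, every $q<1$ is allowed, provided $\lambda$ is large and $\tau$ is small. For example, if $f$ is smooth and strongly convex with condition number $\kappa$, then $q=(\kappa-1)/(\kappa+1)$, $\tau=0$ and $\lambda=\max(1,\kappa/4)$ work.

### 4.2. Theoretical Benefits of Using Bilevel Exclusive Sparsity

From now on $f(w)=\frac1{2n}\|Xw-y\|^2$ and $y=Xw^*+\epsilon$. Here $w^*\in\Omega$, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. All iterations use $w^0=0$ and $\eta=1$.

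Let $W$ be any upper bound on $\mathbb E\max_{x\in\mathcal K}\sum_ix_i\xi_i^2$.

**Theorem 3.** (Any condition number, any overlap.) *Let $X=Z\Sigma^{1/2}$, where $Z$ has independent isotropic sub-Gaussian rows and $\kappa^{-1}I\preceq\Sigma\preceq I$. Run (4) with $\lambda=\kappa$. If $n\ge C\kappa^3W$, then with probability at least $1-2e^{-W}$, for all $k\ge0$,*

$$\|w^{k+1}-w^*\|\le2\Big(1-\frac1{4\kappa}\Big)^k\|w^*\|+C\sigma\sqrt{\frac{\kappa^3W}{n}}.$$

*The constant $C$ depends only on the sub-Gaussian norm. For $\mathcal K_0$ one may take $W=6L$. For $\mathcal K_{\rm LP}$, if the groups cover the features and $t_g\le|g|$, one may take*

$$W=6\min\Big\{s\log\frac{ep}s,\ \sum_gt_g\log\frac{e|g|}{t_g}\Big\}.$$

For $\sigma=0$ this gives exact recovery in the limit. We have not optimized the power of $\kappa$. The next theorem identifies the constants.

**Theorem 4.** (Sharp constants.) *Let $X$ have independent $\mathcal N(0,1)$ entries, and run (3). Consider any sequence of problems with $L/s\to\infty$, and put $\gamma=2L/n$. For each $\delta>0$, the following hold with probability tending to one.*

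*(a) If $\gamma$ is bounded and $k\ge1$ is fixed, then*

$$\|w^k-w^*\|^2\le(1+\delta)\big[\gamma^k\|w^*\|^2+\sigma^2(\gamma+\gamma^2+\dots+\gamma^k)\big].$$

*(b) If $\gamma\to0$ and $\sigma>0$, then simultaneously for all $k\ge2+\log_+(\sqrt n\|w^*\|/\sigma)$,*

$$\|w^k-w^*\|^2\le(1+\delta)\frac{2\sigma^2\log N}{n}.$$

By (a), for any fixed $c>2$, $c\log N$ samples suffice to reach any fixed relative accuracy without noise. With noise, the second term is at most $2\sigma^2L/(n-2L)$. These are the constants known for $L_1$ methods under plain sparsity [9]. Here they hold for every support model, with feasible iterates and no tuning parameter. Part (a) concerns a fixed number of steps; for convergence as $k\to\infty$ our proofs need $n\ge CL$.

**Theorem 5.** (Minimax error.) *Let $X$ have independent $\mathcal N(0,1)$ entries, and let $\sigma>0$. For each $\delta\in(0,1)$ there are $C,c>0$, depending only on $\delta$, such that the following hold whenever $L\ge Cs$.*

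*(a) For every $n$ and every estimator $\hat w$, some $w^*\in\Omega$ satisfies*

$$\|\hat w-w^*\|^2\ge\sigma^2\big(N^{(2-\delta)/n}-1\big)$$

*with probability at least $1-e^{-cL}$.*

*(b) If $n\ge Cs$, there is an estimator, not depending on $\sigma$, such that every $w^*\in\Omega$ satisfies*

$$\|\hat w-w^*\|^2\le\sigma^2\big(N^{(2+\delta)/n}-1\big)$$

*with probability at least $1-4e^{-c\min(n,L)}$.*

Since $e^x-1\ge x$, part (a) shows that no estimator improves the constant in Theorem 4(b). The estimator in part (b) enumerates $\mathcal F$. We do not know whether its error can be reached efficiently when $n=O(L)$.

The garrote step in (3) cannot be dropped.

**Proposition 6.** *In the setting of Theorem 4(b), run IHT, $w^{k+1}=\mathrm P_\Omega(u^k)$, for any prescribed number $k\ge1$ of steps. For each $\delta>0$ there are signals $w^*\in\Omega$ for which, with probability tending to one,*

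$$\|w^k-w^*\|^2\ge(4-\delta)\,\sigma^2n^{-1}\log N.$$

## 5. Examples

By Theorem 5, the benefit of diversity can be computed by counting, so we give counts in place of simulations.

**Balanced groups give no first-order gain.** Take $m$ disjoint groups of size $p/m$ with a common budget $t$, and let $s\le mt$. If $s\le m$, then $N\ge\binom ms(p/m)^s\ge(p/s)^s$. If $s>m$, spreading the support evenly gives $N\ge(p/2s)^s$. Hence $L=s\log(p/s)+O(s)$. When $p/s\to\infty$ and $n\gg L$, the minimax error is asymptotically the same as without the group constraints.

**Unbalanced groups can give an unbounded gain.** Take $s-1$ groups of size $s$ and one of size $2^s$, all disjoint and with budget one. Then $L\sim s\log s$. Both terms in the minimum in (2) have order $s^2$, and so does $L$ for plain sparsity. With $n\sim s^{3/2}$, update (3) has squared error $(2+o(1))\sigma^2s^{-1/2}\log s$. Without the group constraints, the minimax squared error is $\sigma^2e^{\Theta(\sqrt s)}$.

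## 6. Conclusion

For Gaussian designs with $n\gg s$ and $\log N\gg s$, the statistical value of a diversity constraint is exactly its effect on the number of feasible supports. Inserting a garrote before the projection realizes this value in polynomial time when $n\gg\log N$ and the projection is tractable. The relaxed garrote gives linear convergence for overlapping groups and arbitrary conditioning. Exact constants for correlated designs, and for $\log N=O(s)$, are not determined here.

## Supplemental Materials

We use three standard facts.

- **(F1)** A 1-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** [7] For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** [14] Let $A$ have $n$ independent isotropic sub-Gaussian rows, and let $\mathcal T$ be bounded and symmetric. With probability at least $1-2e^{-t^2}$,
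$$\sup_{x\in\mathcal T}\big|\|Ax\|-\sqrt n\|x\|\big|\le C\Big(\mathbb E\sup_{x\in\mathcal T}\langle\xi,x\rangle+t\sup_{x\in\mathcal T}\|x\|\Big),$$
where $C$ depends only on the sub-Gaussian norm.

### Proof to Lemma 1

Use the objective $\frac12\sum_iu_i^2(1-x_i)^2$. Give the overall constraint the multiplier $\mu$, and give group $g$ the multiplier $(\mu_g-\mu)_+$. The stated $x$ is feasible and minimizes the Lagrangian over $[0,1]^p$. By continuity and the minimality of $\mu$ and $\mu_g$, every constraint with a positive multiplier is tight. Hence $x$ is optimal. □

**Lemma 7.** *Let $u=\bar w+v$ and $F=\|G_\lambda(u)_{S^c}\|$.*

*(a) The vector $h=G_\lambda(u)-\bar w$ satisfies $\|h\|\le\sqrt{1+1/\lambda}\,\|v\|_\diamond$ and $\|h\|_*\le\sqrt3\,\|v\|_\diamond$.*

*(b) For $\lambda=1$, the vector $h=\mathrm P_\Omega(G_1(u))-\bar w$ satisfies*

$$\|h\|\le\sqrt{2+\sqrt2}\,\|v\|_\diamond,\qquad \|h\|\le\|v\|_\diamond+\|v_S\|+F,\qquad\|h_{S^c}\|\le F.$$

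*Proof.* Write $d=G_\lambda(u)=x\circ u$, $a=\|v_S\|$ and $B^2=\sum_{i\notin S}x_i(1-x_i)v_i^2$. Since $u=v$ off $S$,

$$a^2+B^2+F^2=a^2+\sum_{i\notin S}x_iv_i^2\le\|v\|_\diamond^2.\tag{5}$$

The point $x'=\mathbf 1_S+(1-1/\lambda)x_{S^c}$ lies in $\mathcal K^\lambda$, because $x'/\lambda$ is a convex combination of the points $\mathbf 1_S$ and $x_{S^c}/\lambda$ of $\mathcal K$. The projection inequality $\langle u-d,\,x'\circ u-d\rangle\le0$ reads

$$\|(u-d)_S\|^2\le B^2/\lambda.\tag{6}$$

(a) By (6), $\|h_S\|^2\le(a+B/\sqrt\lambda)^2\le(1+1/\lambda)(a^2+B^2)$. Adding $F^2$ and using (5) gives the first bound. For any $z$, the Cauchy–Schwarz inequality gives

$$\langle z,h\rangle=\langle z_S,h_S\rangle+\sum_{i\notin S}x_iz_iv_i\le\|z\|_\diamond\big(\|h_S\|^2+B^2+F^2\big)^{1/2}\le\sqrt3\,\|z\|_\diamond\|v\|_\diamond .$$

(b) Let $\mathrm P_\Omega(d)=d_{S'}$. Since $\|d_{S'}\|\ge\|d_S\|$, we have $\|d_{S\setminus S'}\|\le\|d_{S'\setminus S}\|\le F$. With (6), this gives $\|h_{S^c}\|\le F$ and $\|h_S\|\le a+B+F$. The quadratic form $(a+B+F)^2+F^2$ has largest eigenvalue $2+\sqrt2$. Its square root is also at most $a+F+\sqrt{B^2+F^2}$. Both bounds on $\|h\|$ now follow from (5). □

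### Proof to Theorem 2

Put $h^k=w^k-\bar w$ and $v^k=u^k-\bar w$. For the strict update, $\|h^{k+1}\|_*=\|h^{k+1}\|$. For either update, Assumption 1 and Lemma 7 therefore give

$$\|v^{k+1}\|_\diamond\le q\|h^{k+1}\|+\tau\|h^{k+1}\|_*+\Delta\le\alpha\|v^k\|_\diamond+\Delta .$$

Iterate this inequality and use $\|h^{k+1}\|\le2\|v^k\|_\diamond$. Finally, an unselected feature $j$ has $|\bar w_j|\le\|h^{k+1}\|$. □

**Lemma 8.** *Let $X$ be as in Theorem 3 and $\bar w=w^*$. Put $\tau=C(\sqrt{\lambda W/n}+\lambda W/n)$. With probability at least $1-2e^{-W}$,*

$$\|(X^\top X/n-\Sigma)h\|_\diamond\le\tau\|h\|_*\ \text{ for all }h,\qquad\|X^\top\epsilon/n\|_\diamond\le\sigma\tau.$$

*Proof.* Write $\epsilon=\sigma e$ with $e$ standard Gaussian. Let $A=[Z,e]$ and

$$\mathcal T=\{\Sigma^{1/2}h:\|h\|_*\le1\}\times[-1,1].$$

This set is convex and symmetric, with radius at most $\sqrt2$. Since $\Sigma\preceq I$ and $W\ge s$, its Gaussian width is at most

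$$\mathbb E\|\xi\|_\diamond+1\le\sqrt{s+\lambda W}+1\le3\sqrt{\lambda W}.$$

By (F3) with $t=\sqrt W$, the quadratic form of $A^\top A/n-I$ is at most $\tau/2$ in absolute value on $\mathcal T$. By polarization, the bilinear form is at most $\tau$ on $\mathcal T\times\mathcal T$. For $\|z\|_*,\|h\|_*\le1$, pair $(\Sigma^{1/2}z,0)$ first with $(\Sigma^{1/2}h,0)$ and then with $(0,1)$. □

### Proof to Theorem 3

On the event of Lemma 8, Assumption 1 holds with $q=1-1/\kappa$ and the stated $\tau$, and $\Delta\le\sigma\tau$. We have $q\sqrt{1+1/\kappa}\le1-1/(2\kappa)$, so $n\ge C\kappa^3W$ gives $\alpha\le1-1/(4\kappa)$. Also,

$$\|u^0-w^*\|_\diamond\le(q+\tau)\|w^*\|+\Delta\le\|w^*\|+\Delta.$$

Theorem 2 now gives the error bound.

For the choice of $W$, Jensen's inequality gives

$$\mathbb E\max_{S'\in\mathcal F}\|\xi_{S'}\|^2\le4\log\sum_{S'\in\mathcal F}\mathbb Ee^{\|\xi_{S'}\|^2/4}\le4L+2s\log2\le6L.$$

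For $\mathcal K_{\rm LP}$, drop the group constraints and apply this bound to plain $s$-sparsity. Alternatively, use $\sum_ix_i\xi_i^2\le\sum_g\sum_{i\in g}x_i\xi_i^2$ and apply the bound within each group. □

The next lemma controls false features. Take $\mathcal K=\mathcal K_0$ and $\lambda=1$. For $T\subseteq S$ define the seminorm

$$M_T(v)=\max\{\|v_U\|:U\subseteq S^c,\ T\cup U\in\mathcal F\}\le\|v\|_\diamond .$$

Given, for each $T$, a partition of $S^c$ into possibly empty classes $C_{T,1},\dots,C_{T,m}$, put

$$\operatorname{gap}(v)=\max_{T,j}\big[M_T(v)-M_T(v_{C_{T,j}})\big].$$

This function is positively homogeneous and 2-Lipschitz for $\|\cdot\|_\diamond$.

**Lemma 9.** *(a) In Lemma 7, $F^2\le4\|v\|_\diamond\operatorname{gap}(v)+\|v\|_\diamond^2/m$.*

*(b) There are deterministic partitions such that $\mathbb EM_T(\xi)-\mathbb EM_T(\xi_{C_{T,j}})\le m\sqrt{2s\log m}$ for all $T$ and $j$.*

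*Proof.* (a) Let $U_{T,j}\subseteq C_{T,j}$ attain $M_T(v_{C_{T,j}})$, and set $x^T=\mathbf 1_T+\frac1m\sum_j\mathbf 1_{U_{T,j}}\in\mathcal K_0$. For each $T$ these $m$ sets are disjoint, so

$$\sum_{i\notin S}x_i^Tv_i^2\ge M_T(v)^2-2\|v\|_\diamond\operatorname{gap}(v),\qquad\sum_{i\notin S}(x_i^T)^2v_i^2\le\frac{\|v\|_\diamond^2}m.$$

Write the optimal weights as a convex combination $x=\sum_{S'}\mu_{S'}\mathbf 1_{S'}$, and put $x'=\sum_{S'}\mu_{S'}x^{S'\cap S}$. Then $x'_S=x_S$ and $M_{S'\cap S}(v)\ge\|v_{S'\setminus S}\|$. The optimality of $x$ and the convexity of the square give

$$\sum_{i\notin S}(2x_i-x_i^2)v_i^2\ge\sum_{i\notin S}(2x_i'-x_i'^2)v_i^2\ge2\sum_{i\notin S}x_iv_i^2-4\|v\|_\diamond\operatorname{gap}(v)-\frac{\|v\|_\diamond^2}m .$$

This rearranges to the claim.

(b) Assign coordinates to classes independently and uniformly, and put $c=\sqrt{2\log m}$. For $t\ge0$,

$$\Pr(|\xi_i|>t+c)\le m^{-1}\Pr(|\xi_i|>t).$$

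Hence $|\xi_i|\mathbf 1\{i\in C_{T,j}\}$ stochastically dominates $(|\xi_i|-c)_+$. Lowering all magnitudes by at most $c$ lowers $M_T$ by at most $c\sqrt s$. So the $m$ nonnegative differences in (b) have a sum whose average over partitions is at most $mc\sqrt s$. For each $T$, choose a partition at which the sum is no larger than this average. □

### Proof to Theorem 4

Let $S=\operatorname{supp}(w^*)$, $\epsilon=\sigma e$ and $A=[X_S,e]$, and let $V$ be the column span of $A$. Use the partitions of Lemma 9(b) with $m=\lceil(L/s)^{1/4}\rceil$. Then $m\to\infty$ and $m\sqrt{2s\log m}=o(\sqrt L)$. All $o(1)$ terms below are deterministic.

*A good event.* We claim that the following hold with probability tending to one.

1. $\|A^\top A/n-I\|=o(\sqrt\gamma)$.
2. Lemma 8 holds with $\Sigma=I$ and $\tau=O(\sqrt\gamma)$.
3. For every unit $z\in V$, the vector $\xi^z=(X^\top z)_{S^c}$ satisfies $\|\xi^z\|_\diamond\le(1+o(1))\sqrt{2L}$ and $\operatorname{gap}(\xi^z)=o(\sqrt L)$.

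Item 1 is (F2) with $t=L^{1/4}$, and item 2 uses $W=6L$.

For item 3, condition on $A$, so that each $\xi^z$ is standard Gaussian on $S^c$. Take an $(s/L)$-net of the unit sphere of $V$ with at most $(3L/s)^{s+1}=e^{o(L)}$ points. At a net point, (F1) and a union bound over $\mathcal F$ give

$$\|\xi^z\|_\diamond\le\sqrt s+\sqrt{2L}+t,$$

except with probability $e^{-t^2/2}$. Each of the at most $2^s(m+1)$ seminorms defining the gap is within $t$ of its mean, except with probability $2e^{-t^2/2}$. There are $e^{o(L)}$ events in total, so some $t=o(\sqrt L)$ handles them all. The supremum of $\|\xi^z\|_\diamond$ over the sphere is at most $(1-s/L)^{-1}$ times its maximum over the net. The Lipschitz property then extends the gap bound to the sphere.

*One step.* Work on the good event. Let $w$ be feasible, let $h=w-w^*$, and let $h^+$ be the error of the next iterate. Suppose that for some $b\ge0$,

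$$\|h_S\|^2+\sigma^2\le(1+o(1))b^2,\qquad\|h_{S^c}\|\le o(1)\,b.\tag{7}$$

We show that

$$\|h^+\|\le(1+o(1))\sqrt\gamma\,b,\qquad\|h^+_{S^c}\|\le o(1)\sqrt\gamma\,b.\tag{8}$$

Put $z=\epsilon-Xh_S\in V$. By item 1, $\|z\|\le(1+o(1))\sqrt n\,b$. The vector $v=w-\nabla f(w)-w^*$ equals $(X^\top z/n)_{S^c}+r$, where

$$r=\big[h_S+(X^\top z/n)_S\big]+(I-X^\top X/n)h_{S^c}.$$

The bracket is the first block of $(A^\top A/n-I)(-h_S,\sigma)$. The support of $h_{S^c}$ is feasible, so $\|h_{S^c}\|_*=\|h_{S^c}\|$. Items 1 and 2 therefore give $\|r\|_\diamond\le o(1)\sqrt\gamma\,b$. By item 3,

$$\|v\|_\diamond\le(1+o(1))\sqrt\gamma\,b,\qquad\|v_S\|+\operatorname{gap}(v)\le o(1)\sqrt\gamma\,b .$$

Lemma 9(a) gives $F\le o(1)\sqrt\gamma\,b$, and Lemma 7(b) gives (8).

*Part (a).* Put $E_0=\|w^*\|^2$ and $E_{j+1}=\gamma(E_j+\sigma^2)$. Condition (7) holds at $j=0$ with $b^2=E_0+\sigma^2$. If it holds at step $j$ with $b^2=E_j+\sigma^2$, then (8) gives $\|h^{j+1}\|^2\le(1+o(1))E_{j+1}$, and also gives (7) at step $j+1$. Repeat this $k$ times.

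*Part (b).* Theorem 2 applies with $q=0$ and $\Delta\le\sigma\tau$. Eventually $\tau\le\alpha\le1/e$, and $\|u^0-w^*\|_\diamond\le\tau\|w^*\|+\Delta$. Hence

$$\|h^k\|\le2e^{-k}\|w^*\|+O(\sigma\sqrt\gamma)\qquad(k\ge1).$$

This is $o(\sigma)$ uniformly over $k\ge1+\log_+(\sqrt n\|w^*\|/\sigma)$. So (7) holds at all these steps with $b=\sigma$, and (8) finishes the proof. □

For the lower bound, we divide the entropy $L$ among the features of a support. Let $S$ now be uniform on $\mathcal F$. For $T\subseteq S$ define

$$q_i=\Pr\big(i\in S\mid S\cap\{1,\dots,i-1\}\big),\qquad a_S(T)=\sum_{i\in T}\log(1/q_i).$$

**Lemma 10.** *(a) The variable $L-a_S(S)$ is nonnegative and has mean at most $s$.*

*(b) For every fixed $T$, $\mathbb E\big[\mathbf 1\{T\subseteq S\}e^{a_S(T)}\big]\le1$.*

*(c) If $L/s\to\infty$, then $\max_{S'\in\mathcal F}\|\xi_{S'}\|\ge(1-o(1))\sqrt{2L}$ with probability tending to one.*

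*Proof.* (a) The chain rule gives $L-a_S(S)=\sum_{i\notin S}\log\frac1{1-q_i}$. Its mean is

$$\sum_i\mathbb E\Big[(1-q_i)\log\frac1{1-q_i}\Big]\le\sum_i\mathbb Eq_i=\mathbb E|S|\le s.$$

(b) Each factor of $\prod_{i\in T}\mathbf 1\{i\in S\}/q_i$, with $0/0=0$, has conditional mean at most one given the earlier coordinates.

(c) Let $U_i$ be the two-sided Gaussian tail probability at $|\xi_i|$. These variables are independent and uniform. Generate $S$ by including $i$ exactly when $U_i\le q_i$. Since $U_i\ge e^{-(|\xi_i|+2)^2/2}$, we obtain $\sqrt{2a_S(S)}\le\|\xi_S\|+2\sqrt s$. Now apply (a) and Markov's inequality. □

### Proof to Theorem 5

Fix $\zeta\in(0,1/4)$, small in terms of $\delta$.

**Part (a).** By scaling, assume $\sigma=1$.

*The prior.* Let $\pi$ be the uniform law on $\mathcal F$ conditioned on $a_S(S)\ge(1-\zeta)L$. For $L\ge2s/\zeta$ this event has probability at least $1/2$, so Lemma 10(b) holds under $\pi$ with the bound $2$. Define $D$, and a signal $w^S$ supported on $S$, by

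$$\frac n2\log(1+D)=(1-\zeta)^3L,\qquad w_i^S=\sqrt{D\,a_S(\{i\})/a_S(S)}\quad(i\in S).$$

Then $\|w^S\|^2=D$. We prove that, for $S\sim\pi$ and $w^*=w^S$, every estimator satisfies

$$\Pr\big(\|\hat w-w^S\|^2\le(1-3\zeta)D\big)\le e^{-cL}.\tag{9}$$

This implies (a), because $(1-3\zeta)D\ge(1+D)^{1-3\zeta}-1$.

*Partial likelihoods.* Let $P_S$ be the law of $(X,y)$ given $S$. Under a reference law $Q$, let $X$ be standard Gaussian and let $y\sim\mathcal N(0,(1+D)I_n)$ be independent of $X$. Put

$$\ell_S=dP_S/dQ,\qquad \ell_{S,T}=\mathbb E_Q[\ell_S\mid y,X_T]\quad(T\subseteq S).$$

Let $\rho^2=\|w_T^S\|^2/(1+D)$ and $I_T=-\frac n2\log(1-\rho^2)$. As a function of $a_S(T)/a_S(S)\in[0,1]$, the quantity $I_T$ is convex, with endpoint values $0$ and $(1-\zeta)^3L$. Therefore

$$I_T\le(1-\zeta)^2a_S(T).\tag{10}$$

Under $P_S$, let $Y_j$ and $Y_j'$ be the standardized $j$-th entries of $y$ and $y-Xw_T^S$. Then

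$$\log\ell_{S,T}=I_T+\tfrac12\sum_j(Y_j^2-Y_j'^2).$$

The correlation of $Y_j$ and $Y_j'$ is $\sqrt{1-\rho^2}$. Thus $\frac12(Y_j-Y_j')(Y_j+Y_j')$ is $\rho$ times a product of two independent standard normals. It follows that

$$\mathbb E_{P_S}\ell_{S,T}^{\zeta}=e^{\zeta I_T}(1-\zeta^2\rho^2)^{-n/2}\le e^{\zeta(1+\zeta)I_T}.$$

Put $t=\zeta^2L/4$. By (10), Markov's inequality and a union bound, the event

$$\mathcal E_S=\{\log\ell_{S,T}\le(1-\zeta)a_S(T)+t\ \text{ for all }T\subseteq S\}$$

fails with $P_S$-probability at most $2^se^{-\zeta t}$.

*Two posterior samples have little overlap.* Let $\bar\ell=\sum_S\pi(S)\ell_S$. The data and two independent posterior samples $S,S'$ have joint law

$$\pi(S)\pi(S')\,\frac{\ell_S\ell_{S'}}{\bar\ell}\,dQ .$$

Under this law, $\Pr(\bar\ell\le e^{-t})\le e^{-t}$.

Fix $S,S'$ and put $T=S\cap S'$. Under $Q$, the columns $X_{S\setminus T}$ are independent of $(y,X_{S'})$. Integrating them out gives, for every $M>0$,

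$$\mathbb E_Q\big[\ell_S\ell_{S'}\mathbf 1\{\ell_{S,T}\le M\}\big]=\mathbb E_Q\big[\ell_{S,T}\ell_{S'}\mathbf 1\{\ell_{S,T}\le M\}\big]\le M .$$

Take $M=e^{(1-\zeta)a_S(T)+t}$ and apply Lemma 10(b):

$$\begin{aligned}\Pr\big(a_S(S\cap S')>\zeta L,\ \mathcal E_S,\ \bar\ell>e^{-t}\big)&\le e^{2t-\zeta^2L}\sum_{S'}\pi(S')\sum_{T\subseteq S'}\mathbb E_\pi\big[\mathbf 1\{T\subseteq S\}e^{a_S(T)}\big]\\&\le2^{s+1}e^{-\zeta^2L/2}.\end{aligned}$$

Altogether,

$$\Pr\big(a_S(S\cap S')>\zeta L\big)\le\theta:=2^{s+2}e^{-\zeta^3L/4}.$$

If this event fails for both orderings of the pair, then

$$\|w^S-w^{S'}\|^2\ge\|w^S_{S\setminus S'}\|^2+\|w^{S'}_{S'\setminus S}\|^2\ge2(1-2\zeta)D.\tag{11}$$

*Conclusion.* Draw $m=\lceil1/\zeta\rceil$ independent posterior samples. Except with probability $m^2\theta$, all pairs satisfy (11). In that case every $\hat w$ satisfies

$$\frac1m\sum_j\|w^{S_j}-\hat w\|^2\ge\frac1{2m^2}\sum_{j,l}\|w^{S_j}-w^{S_l}\|^2>(1-3\zeta)D.$$

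By Jensen's inequality, the $m$-th power of the probability in (9) is at most the probability that all $m$ samples lie within squared distance $(1-3\zeta)D$ of $\hat w$. The probability in (9) is therefore at most $(m^2\theta)^{1/m}$. This is at most $e^{-cL}$ when $L\ge Cs$.

**Part (b).** For $S\in\mathcal F$, let $\hat w^S$ be the least squares fit on $S$, and let $R_S=\|y-X\hat w^S\|^2/n$. Define $\beta$ by

$$\log\beta=\frac{2(1+2\zeta)L}{(1-\zeta)(n-s)}.$$

Call $S$ *admissible* if

$$\|X_S^\top X_S/n-I\|\le\zeta\qquad\text{and}\qquad R_{S\cap S'}\le\beta R_{S'}\ \text{ for all }S'\in\mathcal F.$$

*Admissible fits are close.* Let $S,S'$ be admissible. Put $T=S\cap S'$, $d=\hat w^S-\hat w^T$ and $d'=\hat w^{S'}-\hat w^T$. The normal equations give $X_T^\top Xd=0$ and $\|Xd\|^2/n=R_T-R_S$. Hence

$$\|d_T\|\le\zeta\|d\|,\qquad\|d\|^2\le(R_T-R_S)/(1-\zeta),$$

and likewise for $d'$. In particular, $|\langle d,d'\rangle|\le\zeta^2\|d\|\|d'\|$. Put $K=(1+\zeta^2)/(1-\zeta)$ and $r_S^2=K(\beta-1)R_S$. Then

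$$\|\hat w^S-\hat w^{S'}\|^2\le K(2R_T-R_S-R_{S'})\le r_S^2+r_{S'}^2 .$$

*The estimator.* Let $\mu$ range over probability vectors on the admissible sets. By the minimax theorem,

$$\min_w\max_S\big(\|w-\hat w^S\|^2-r_S^2\big)=\max_\mu\Big(\frac12\sum_{S,S'}\mu_S\mu_{S'}\|\hat w^S-\hat w^{S'}\|^2-\sum_S\mu_Sr_S^2\Big)\le0 .$$

Let $\hat w$ be the minimizer, or zero if no set is admissible. Then $\|\hat w-\hat w^S\|\le r_S$ for every admissible $S$.

*The true support is admissible.* Let $S=\operatorname{supp}(w^*)$. By (F2) applied to $[X_S,\epsilon/\sigma]$, the normalized Gram matrix of these columns is within $\zeta$ of the identity, except with probability $2e^{-cn}$. This gives the first condition, and also $R_S\le\|\epsilon\|^2/n\le(1+\zeta)\sigma^2$.

For the second condition, fix $S'$ and put $T=S\cap S'$. The columns $X_{S'\setminus T}$ are independent of $(y,X_T)$. So $R_{S'}/R_T$ has the law of

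$$\frac{\chi^2_{n-|S'|}}{\chi^2_{n-|S'|}+\chi^2_{|S'\setminus T|}},$$

where the two chi-square variables are independent. This ratio stochastically dominates $B\sim\mathrm{Beta}(\nu,s)$ with $\nu=(n-s)/2$, and

$$\mathbb EB^{-(1-\zeta)\nu}=\prod_{i=0}^{s-1}\frac{\nu+i}{\zeta\nu+i}\le\zeta^{-s}.$$

By Markov's inequality and a union bound, the second condition fails with probability at most

$$N\zeta^{-s}\beta^{-(1-\zeta)\nu}=\zeta^{-s}e^{-2\zeta L}\le e^{-\zeta L}.$$

*The error.* Given $X$, the error $\hat w^S-w^*$ is Gaussian with covariance $\sigma^2(X_S^\top X_S)^{-1}$. By (F1) and $L\ge Cs$, except with probability $e^{-cL}$,

$$\|\hat w^S-w^*\|^2\le\zeta^2\sigma^2L/n\le\zeta^2\sigma^2(\beta-1).$$

The triangle inequality and Bernoulli's inequality now give

$$\|\hat w-w^*\|^2\le(1+O(\zeta))\sigma^2(\beta-1)\le\sigma^2\big(\beta^{1+O(\zeta)}-1\big).$$

For $n\ge s/\zeta$ we have $\log\beta=(2+O(\zeta))L/n$, which proves (b). □

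### Proof to Proposition 6

Take $\sigma=1$ and draw $w^*=w^S$ from the prior in (9). Then $(1-\zeta)^3\gamma\le D=O(\gamma)$.

Let $h=\mathrm P_\Omega(w^*+v)-w^*$. The inequality $\|h-v\|\le\|v\|$ gives $\|h\|^2\le2\langle v,h\rangle$, so $\|h\|\le2\|v\|_\diamond$. On the event of Lemma 8, the IHT errors therefore satisfy $\|h^{j+1}\|\le2\tau\|h^j\|+2\tau$ with $\tau=O(\sqrt\gamma)$. All of them are $O(\sqrt\gamma)$, and hence

$$u^{k-1}=w^*+\frac{\|\epsilon\|}n\,\xi+r,\qquad\|r\|_\diamond=O(\gamma).$$

Here $\xi=X^\top\epsilon/\|\epsilon\|$ is standard Gaussian and independent of $S$. By Lemma 10(c), with probability tending to one,

$$\|w^k\|\ge\max_{S'\in\mathcal F}\|u^{k-1}_{S'\setminus S}\|\ge\frac{\|\epsilon\|}n\Big(\max_{S'\in\mathcal F}\|\xi_{S'}\|-\|\xi_S\|\Big)-O(\gamma)\ge(1-o(1))\sqrt\gamma .$$

Now apply (9) to the estimator $\sqrt{3\zeta D}\,w^k/\|w^k\|$. With probability tending to one, it shows that the cosine of the angle between $w^k$ and $w^*$ is below $\sqrt{3\zeta}$. Therefore

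$$\|w^k-w^*\|^2\ge(1-\sqrt{3\zeta})\big(\|w^k\|^2+D\big)\ge\big(2-O(\sqrt\zeta)\big)\gamma .$$

Choose $\zeta$ small in terms of $\delta$, and recall that $\gamma=2L/n$. The bound holds with probability tending to one under the prior, so it does so for some fixed signal in each problem. □
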